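# On the Shub–Smale Conjecture: With Small Random Detours, Every Regular Initial Pair Is Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shub and Smale conjectured in 1994 that the linear homotopy started at one explicit system and zero solves $n$ complex polynomial equations in $n$ unknowns in polynomial average time. We prove a relaxed form of this conjecture, in which the homotopy parameter may make random complex detours of inverse polynomial size and the steps use Taylor predictors of high order. In this form the statement holds for *every* initial system and *every* simple zero of it. Outside a set of inputs of measure $\varepsilon$, the number of arithmetic operations is polynomial in the dense input size, in the logarithm of the initial condition number, and in $\log(1/\varepsilon)$. The original conjecture, for Newton steps along the real segment, remains open.

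## 1 Introduction

A homotopy method starts from a system with a known zero and deforms it into the system to be solved. Shub and Smale [SS94] proved that some starting points give polynomial average time, but could not exhibit one. Beltrán and Pardo [BP08] showed how to draw a good starting point at random. We show that, after a small change in the way paths are followed, the starting point no longer has to be chosen.

Fix degrees $(d)=(d_1,\dots,d_n)$ with maximum $d\ge2$, and put $\mathcal D=\prod d_i$. Let $\mathcal H_{(d)}$ be the space of systems of $n$ forms of these degrees in $X_0,\dots,X_n$, and let $N+1$ be its dimension. Thus $n,d\le N$. We use the Bombieri–Weyl norm and draw inputs uniformly from its unit ball $\mathbb B$. Up to scaling, this is the usual Gaussian model.

A *regular pair* is a pair $(g,\zeta)$ in which $\|g\|=1$ and $\zeta\in\mathbb P_n(\mathbb C)$ is a simple zero of $g$. Costs count operations of a real number machine that can take square roots and draw uniform points from balls. Constants in $O(\cdot)$ are absolute.

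Here is a first form of our result. The precise form is Theorem 2.

**Theorem 1.** *There is a Las Vegas algorithm that takes a regular pair $(g,\zeta)$ with condition number $\mu$, a number $0<\sigma<1$ and a system $f\in\mathbb B$, and for almost every $f$ returns an approximate zero of $f$. Each of its attempts follows $\zeta$ in the pencil $(1-t)g+tf$, by Taylor steps, along a random polygonal path of complex values $t$ within distance $\sigma$ of $[0,1]$. For every regular pair, the expected cost, averaged over $f$, is at most*
$$\big(N\sigma^{-1}\log(2\mu)\big)^{O(1)}.$$

The theorem is motivated by the following conjecture. Write $e_0=(1:0:\dots:0)$.

**Conjecture (Shub and Smale [SS94]).** *Newton continuation along the real segment, started at the zero $e_0$ of the system $(d_i^{1/2}X_0^{d_i-1}X_i)_{1\le i\le n}$, has average cost polynomial in $N$.*

We have used the normalization of the equations that is now customary. This pair has $\mu=\sqrt n$, so Theorem 1 gives it polynomial average cost for any inverse polynomial $\sigma$. We do not prove the conjecture as stated, since our path may leave the real segment and our steps have high order.

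### 1.1 Earlier Work and the Remaining Obstacle

**Efficient Initial Pairs.** In [BP08], a pair is called $\varepsilon$-efficient if a number of homotopy steps polynomial in $N$ and $1/\varepsilon$ solves all but a fraction $\varepsilon$ of the inputs. That paper constructs a *questor set*, whose random element is $\varepsilon$-efficient with probability at least $1-\varepsilon$.

Polynomial average time and better exponents followed in [BP09, BP11, ABBCS16]. Bürgisser and Cucker [BC11] gave a smoothed analysis, and a deterministic algorithm of average cost $N^{O(\log\log N)}$. Lairez [Lai17] obtained deterministic polynomial average time by extracting a random pair from the input. His rigid paths [Lai20] lower the cost to $(nd)^{O(1)}N$ and extend to structured inputs [BCL23, JLR26]. Our exponent of $N$ is much larger. What we gain is the freedom in the initial pair and the logarithmic dependence on $1/\varepsilon$.

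**Averaging over the Zeros.** These analyses bound the mean cost of the $\mathcal D$ paths that lie over a path of systems. The path actually followed is typical either because its initial zero is random, or because symmetries permute the initial zeros transitively.

Neither reason applies to the Shub–Smale system, whose only simple zero is $e_0$. For a prescribed path, averaging loses a power of $\mathcal D$, and $\mathcal D=2^n$ already for quadrics. The experiments of [BL12] favor the conjecture, but we know of no earlier bound polynomial in $N$, for all degree lists, for the pencil through this pair.

**Algorithmic Scheme.** At every point we compute, up to a constant factor, the radius of a disc of parameters over which the zero can be safely continued. If this radius exceeds a threshold, we step toward the target. Otherwise we step to a uniformly random point of the disc. A run of such random steps is a *detour*.

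A detour soon reaches either a point where a long step is possible or the immediate vicinity of a singularity. The difficulty is to make the second outcome unlikely on a prescribed sheet of a covering with exponentially many branch points.

For this we construct a *barrier*: a positive plurisuperharmonic function on the incidence variety that is large near every singularity. It is a supermartingale along detours. Its existence follows from a comparison of two intersection numbers, and the algorithm never computes it. The barrier turns information about all the zeros together into information about each of them.

Several ingredients are known. Complex parameter paths are used to avoid singularities in [MS87, KT91], and predictors of high order are studied in [TVV20, GL24]. A detour is a variant of Muller's walk on spheres [Mul56]. Our estimate of its duration is a potential argument of the kind used in [BB12]. The barrier comes from Siu's criterion for bigness [Siu93].

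### 1.2 An Answer to the Relaxed Conjecture

A unitary change of variables reduces any regular pair to the form $(g,e_0)$. Section 3 describes an algorithm $\mathrm{Track}(f,g,B)$ with an integer parameter $B\ge N$. It performs $B^{O(1)}$ operations and keeps $t$ within $1/B$ of $[0,1]$. It returns either *failure* or a certified approximate zero of $f$.

**Theorem 2 (Main Result).** *There is an absolute constant $c$ with the following property. For every regular pair $(g,e_0)$ with condition number $\mu$, and every $0<\varepsilon\le1/2$, there is a set $\mathcal E_\varepsilon\subset\mathbb B$ of probability at most $\varepsilon$ such that, whenever*
$$f\in\mathbb B\setminus\mathcal E_\varepsilon\qquad\text{and}\qquad B\ge N^c\log(\mu/\varepsilon),$$
*$\mathrm{Track}(f,g,B)$ returns an approximate zero of $f$ with probability at least $1/2$.*

The success probability can be raised by repetition. For this scheme, therefore, every regular pair with $\log\mu\le N^{O(1)}$ is $\varepsilon$-efficient for all $\varepsilon$ at once.

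The exceptional inputs disappear if the initial system may be perturbed by an exponentially small amount.

**Theorem 3.** *Let $(g,e_0)$ be a regular pair with condition number $\mu$. Let $f\in\mathbb B$ be arbitrary, let $k\ge1$ and let $0<\sigma<1$. With $(Nk\sigma^{-1}\log(2\mu))^{O(1)}$ operations and with probability at least $1/3$, a randomized algorithm does the following. It chooses $g'$ with $\|g'-g\|\le2^{-k}$ and continues $e_0$ to a zero of $g'$. It then follows this zero in the pencil $(1-t)g'+tf$, along a path within $\sigma$ of $[0,1]$, to a parameter with $|1-t|\le2^{-k}$.*

Some departure from the real segment is needed for a bound polynomial in $\log(1/\varepsilon)$.

**Proposition 4.** *Let all degrees be $2$ and let $n$ be large. For a set of inputs of probability at least $e^{-O(n^4)}$, the arc of zeros that starts at the Shub–Smale pair and lies over the real segment has length $\Omega(2^{n/2}/n)$.*

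Thus Theorem 2 fails for any method that follows the real arc and covers only a polynomial length per step. The proposition does not contradict the conjecture, because the set in question is so small.

Section 2 fixes notation and Section 3 presents the algorithm. Section 4 constructs the barrier and proves the estimates we need. Section 5 proves Theorems 1–3, and Section 6 proves Proposition 4.

## 2 Basic Notation

### 2.1 Metrics and Condition Numbers

Lebesgue measure on $\mathcal H_{(d)}$, and on $\mathbb C^{N+1}$, is denoted by $\mathrm{vol}$ and normalized so that the unit ball has volume one. The Bombieri–Weyl norm is invariant under unitary changes of variables, and
$$|h_i(x)|\le\|h_i\|\,\|x\|^{d_i},\qquad \|Dh_i(x)\|\le d_i\|h_i\|\,\|x\|^{d_i-1}.$$
For a unit vector $x$, the normalized condition number is
$$\mu(f,x)=\|f\|\,\big\|(Df(x)|_{x^\perp})^{-1}\operatorname{diag}(d_i^{1/2})\big\|\ \ge1 .$$
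An *approximate zero* is a point from which projective Newton iteration converges immediately and quadratically to a zero. We use the following standard facts [SS93a, SS93b, BC13].

**Proposition 5 (Shub and Smale).** *There is an absolute constant $c_*>0$ such that the following hold.*

*(a) If $\|x\|=1$ and $d^{3/2}\mu(f,x)^2\|f(x)\|\le c_*\|f\|$, then $x$ is an approximate zero of $f$.*

*(b) Let $\zeta$ be a simple zero of $f$, and put $\mu=\mu(f,\zeta)$. Then $\mu(f,x)\le2\mu$ for $x$ within $c_*/(d^{3/2}\mu)$ of $\zeta$. If $\|h-f\|\le c_*\|f\|/(d^{3/2}\mu^2)$, then $\zeta$ continues as a simple zero along the segment from $f$ to $h$, and it moves by $O(\mu\|h-f\|/\|f\|)$.*

*(c) The probability that $f\in\mathbb B$ has a zero with condition number above $K$ is at most $n^3(n+1)N^2\mathcal DK^{-4}$.*

### 2.2 Incidence Varieties

Put
$$V=\{(h,x)\in\mathbb P(\mathcal H_{(d)})\times\mathbb P_n(\mathbb C):h(x)=0\},$$
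$$V_0=\{(h,z)\in\mathcal H_{(d)}\times\mathbb C^n:h(1,z)=0\}.$$
The variety $V$ is a projective bundle over $\mathbb P_n(\mathbb C)$. It is smooth and irreducible of dimension $N$.

Write $\langle z\rangle=(1+\|z\|^2)^{1/2}$ and $J(h,z)=\det\partial_zh(1,z)$. Hadamard's inequality gives
$$|J(h,z)|\le(d\|h\|)^n\langle z\rangle^{n(d-1)}.\tag{1}$$

Let $u$ be the system obtained from $h$ by deleting the monomials $X_0^{d_i}$. On $V_0$ we have $h_i=u_i-u_i(1,z)X_0^{d_i}$, so $\xi=(u,z)$ identifies $V_0$ with the Hermitian space $\mathbb C^{N+1}$. The map $\xi\mapsto h$ has real Jacobian $|J|^2$. Since $J(h,z)=J(u,z)$,
$$\|h\|\le\sqrt2\,\langle\xi\rangle^{d+1},\qquad |J|\le d^n\langle\xi\rangle^{nd}.\tag{2}$$

### 2.3 The Curve of a Pencil

For $f,g\in\mathbb B$ we use the parameter $s=1-t$ and write
$$h_s=(1-s)f+sg.$$
The homotopy runs from $s=1$ toward $s=0$. Note that $\|h_s\|\le5$ for $|s|\le2$.

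We add one unknown to record the inverse Jacobian. For $Y=(z,w)\in\mathbb C^{n+1}$, put
$$G(s,Y)=\big(h_s(1,z),\ wJ(h_s,z)-1\big).$$
Solutions of $G(s,\cdot)=0$ correspond to the simple zeros of $h_s$ in the chart $X_0=1$. Given a ceiling $Q\ge8$, let
$$\Omega=\{(s,Y):G(s,Y)=0,\ |s|<2,\ \|Y\|<Q\}.$$
The projection of $\Omega$ to the $s$-plane is a local biholomorphism. For $p=(s,Y)\in\Omega$, let $R(p)\le2$ be the radius of the largest open disc centered at $s$ over which $\Omega$ has a holomorphic section through $p$. We call this section the *branch* through $p$.

## 3 The Homotopy Method

### 3.1 One Step

**Lemma 6.** *There is an integer $\kappa=N^{O(1)}$ such that the following hold whenever $T\ge2$, $|s|\le2$ and $\|Y\|\le T$.*

*(a) The map $G$ and its first derivatives have norm at most $T^\kappa$ at $(s,Y)$.*

*(b) Suppose that $\|G(s,Y)\|\le T^{-3\kappa}$ and $\|b\|\le T^{-3\kappa}$. Then Newton's iteration for $G(s,\cdot)=b$, started at $Y$, converges quadratically to a solution $Y^*$ with*
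$$\|Y^*-Y\|\le T^\kappa\|G(s,Y)-b\|<1.$$
*No other solution lies within $T^{-\kappa}$ of $Y$. If the data depend holomorphically on a parameter, so does $Y^*$.*

*Proof.–* By (1) and Cauchy's estimates, $G$ and its derivatives of orders one and two are bounded by $T^{\kappa_0}$ for $|s|\le2$ and $\|Y\|\le T+1$, where $\kappa_0=N^{O(1)}$.

The matrix $\partial_YG$ is block triangular, with determinant $J^2$. Under the hypothesis of (b) we have $|wJ-1|\le1/2$, so $|J|\ge1/(2T)$. After enlarging $\kappa_0$, Cramer's rule gives $\|(\partial_YG)^{-1}\|\le T^{\kappa_0}$.

The Newton–Kantorovich theorem now gives (b) with $\kappa=2\kappa_0+1$. The iterates are holomorphic in the data and converge uniformly, so their limit is holomorphic. ∎

**Lemma 7.** *If $p=(s,Y)\in\Omega$, $|s|\le3/2$ and $\|Y\|\le Q-1$, then $R(p)\ge(2+\|Y\|)^{-4\kappa}$.*

*Proof.–* Put $T=2+\|Y\|$. For $|\tau|<T^{-4\kappa}$, Lemma 6(a) gives $\|G(s+\tau,Y)\|\le T^{-3\kappa}$. Apply Lemma 6(b) with $b=0$. ∎

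The algorithm *represents* a point $(s,Y)\in\Omega$ by the exact value of $s$ and a vector $\widetilde Y$ with $\|\widetilde Y-Y\|\le Q^{-5\kappa}$.

**Lemma 8.** *Suppose that $p=(s,Y)\in\Omega$ is represented, with $|s|\le3/2$ and $\|Y\|\le Q/4$. With $(N\log Q)^{O(1)}$ operations one can compute a number $r$ such that*
$$R(p)/32\le r\le R(p)/2.$$
*At the same cost one can represent the point of the branch over $s+\tau$, for any given $|\tau|\le r$. At that point $\|Y\|\le Q-1$.*

*Proof.–* Put $b=G(s,\widetilde Y)$, so that $\|b\|\le Q^{-4\kappa}$. Let $\sum y_k\tau^k$ be the formal solution of $G(s+\tau,\cdot)=b$ with $y_0=\widetilde Y$. Let $P(\tau)$ be its truncation at order $K=\lceil4\kappa\log_2Q\rceil$.

Each coefficient is found by evaluating $G$ on a truncated series and solving a linear system. With a division-free determinant algorithm this takes $(NK)^{O(1)}$ operations. Let $\hat r$ be the largest of the numbers $1,\frac12,\frac14,\dots$ for which
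$$\|y_k\|\hat r^k\le2Q\qquad(1\le k\le K).$$

*Lower bound for $\hat r$.* Apply Lemma 6(b), with $T=Q$, at each point of the branch through $p$. We obtain a holomorphic solution of $G=b$ on $|\tau|<R(p)$, of norm at most $2Q$. By uniqueness, its value at $0$ is $\widetilde Y$. Cauchy's estimates give $\|y_k\|R(p)^k\le2Q$, so $\hat r\ge R(p)/2$. By Lemma 7, $\hat r$ is found after $O(\kappa\log Q)$ halvings.

*Upper bound for $\hat r$.* On $|\tau|\le\hat r/2$ we have $\|P\|\le3Q$. Hence the polynomial $G(s+\tau,P(\tau))-b$ is bounded there by $Q^{3\kappa}$. It vanishes to order $K+1$ at $0$. By the Schwarz lemma, on $|\tau|\le\hat r/8$ we have
$$\|G(s+\tau,P(\tau))\|\le Q^{-4\kappa}+4^{-K}Q^{3\kappa}\le Q^{-3\kappa}.$$
On this smaller disc, $\|P\|\le Q/4+1+2Q/7\le Q-2$. Lemma 6(b) therefore corrects $P$ to a holomorphic solution of $G=0$, of norm at most $Q-1$, whose value at $0$ is $Y$. Hence $R(p)\ge\hat r/8$.

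Take $r=\hat r/16$. Newton's iteration from $P(\tau)$ gives the required representation. ∎

### 3.2 The Linear Homotopy with Detours

For an integer $B\ge N$, set
$$\rho=B^{-c_1},\qquad m=B/\rho,\qquad Q=2^{B^{c_2}},\qquad L=B^{c_3}.$$
The absolute integer constants $c_1,c_2,c_3$ are chosen, in this order, in Section 5. They will satisfy $\rho\le1/(100B)$.

**Algorithm** $\mathrm{Track}(f,g,B)$.

*Input:* $f,g\in\mathbb B$, the integer $B$, and a represented solution $Y_0$ of $G(1,\cdot)=0$. For a regular pair $(g,e_0)$, take $Y_0=(0,1/J(g,0))$.

Set $s=1$, $\theta=1$ and $j=0$. While $j<m$, do the following.

1. Return *failure* if $\|\widetilde Y\|>Q/8$, or if $|\theta-1|>1/(2B)$, or if $L$ steps have been made.
2. Compute $r$ by Lemma 8.
3. If $r\ge\rho|s|$, make a *straight step*: put $\tau=-\rho s$ and increase $j$ by one.
4. Otherwise make a *random step*: draw $\tau$ uniformly from the disc $|\tau|\le r$, and multiply $\theta$ by $1+\tau/s$.
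5. Move along the branch to the point over $s+\tau$.

*Output:* the point $(1:\tilde z)$, where $\widetilde Y=(\tilde z,\tilde w)$, if it passes the test of Proposition 5(a) for $f$, and *failure* otherwise. In this test the operator norm in $\mu$ is replaced by the Frobenius norm, which is larger by a factor of at most $\sqrt n$.

The cost is $B^{O(1)}$. At every point visited,
$$s=(1-\rho)^j\theta,\qquad|\theta-1|\le1/B,\qquad \tfrac12e^{-2B}\le|s|\le\tfrac32.\tag{3}$$
In particular the polygonal path stays within $1/B$ of $[0,1]$. If the loop is completed, then $|s|\le2e^{-B}$.

## 4 A Chain of Reductions

### 4.1 From Intersection Numbers to a Barrier

We use Siu's criterion in the following form [Laz04, Theorem 2.2.15]. *If $A_1,A_2$ are nef divisors on a projective variety of dimension $N$ and $A_1^N>N\,A_1^{N-1}\cdot A_2$, then $A_1-A_2$ is big.* In particular, some positive multiple of $A_1-A_2$ has a nonzero section.

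**Proposition 9.** *Let $M=nN+1$. There is a plurisubharmonic function $U$ on $V_0$ such that*
$$U(h,z)+\log\langle z\rangle\le M\log\|h\|,\tag{4}$$
*and $U(h^*,0)=0$ for some $h^*$ of norm one.*

*Proof.–* Let $\alpha,\beta$ be the hyperplane classes of $\mathbb P(\mathcal H_{(d)})$ and $\mathbb P_n(\mathbb C)$. The class of $V$ in their product is $\prod_i(\alpha+d_i\beta)$. Hence, on $V$,
$$\alpha^N=\mathcal D,\qquad\alpha^{N-1}\beta=\sum_i\mathcal D/d_i\le n\mathcal D.$$
Both classes are nef, and Siu's criterion applies to $M\alpha$ and $\beta$. So for some $k\ge1$ there is a holomorphic function $S\not\equiv0$ on $\{(h,x):h\neq0,\ x\ne0,\ h(x)=0\}$ with
$$S(\lambda h,\lambda'x)=\lambda^{kM}\lambda'^{-k}S(h,x).$$

The function $|S(h,x)|\,\|x\|^k/\|h\|^{kM}$ is continuous on the compact variety $V$. Scale $S$ so that its maximum is one. After composing $S$ with a unitary change of variables, we may assume that the maximum is attained at a point $(h^*,e_0)$.

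The function $S(h,(1,z))$ is locally bounded near $h=0$, so it extends holomorphically to $V_0$. Take $U=k^{-1}\log|S(h,(1,z))|$. ∎

We need no bound on $k$. Define the barrier on $V_0$ by
$$\Phi=C_0-\log|J|-nd\,U,\qquad C_0=ndM\log5+\log\big(4(5d)^n\big).$$

**Corollary 10.** *The function $-\Phi$ is plurisubharmonic. On $\Omega$ we have*
$$\Phi(h_s,z)\ge\log(2+\|Y\|)>0.\tag{5}$$

*Proof.–* The first claim is clear. For $\|h\|\le5$, inequality (4) gives
$$e^\Phi\ge4(5d)^n\langle z\rangle^{nd}/|J|.$$
By (1), the right side is at least $4\max(\langle z\rangle,1/|J|)$. This is at least $2+\|z\|+|w|$. ∎

### 4.2 From the Incidence Variety to the Space of Systems

Next we show that the barrier is rarely large. The following lemma is a quantitative form of the classical exponential integrability of plurisubharmonic functions (compare [Tia87]). Let $\nu$ be the Fubini–Study probability measure on $\mathbb C^{N+1}\subset\mathbb P_{N+1}(\mathbb C)$. Thus $d\mathrm{vol}=\langle\xi\rangle^{2N+4}d\nu$.

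**Lemma 11.** *Let $v$ be plurisubharmonic on $\mathbb C^{N+1}$, and suppose that $\varphi=v-\log\langle\xi\rangle\le0$. For every point $\xi^*$,*
$$\int e^{-\varphi}\,d\nu\le2(N+1)\,e^{-\varphi(\xi^*)}.$$

*Proof.–* We may assume that $\varphi(\xi^*)$ is finite. Let $\delta\le1$ be the sine of the projective distance. On a projective line through $\xi^*$, the Riesz representation reads
$$\varphi(\xi)=C+\int\log\delta(\xi,\eta)\,d\pi(\eta)$$
for a probability measure $\pi$. Evaluation at $\xi^*$ gives $C\ge\varphi(\xi^*)$.

On the line, $\delta(\cdot,\eta)^2$ is uniform on $[0,1]$, so $1/\delta(\cdot,\eta)$ has mean $2$. By Jensen's inequality, the mean of $e^{-\varphi}$ on the line is at most $2e^{-\varphi(\xi^*)}$.

Finally, $\nu$ decomposes along the lines through $\xi^*$ with conditional density $(N+1)\delta(\xi,\xi^*)^{2N}\le N+1$. ∎

For $\|h\|\le5$, let $\Gamma(h)$ be the supremum of $\Phi(h,z)$ over all $z$ with $h(1,z)=0$. Put $\Gamma(h)=0$ if there is no such $z$. This is a nonnegative Borel function.

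**Proposition 12.** *There is a number $0<a\le1$ with $1/a=N^{O(1)}$ such that*
$$\int_{\|h\|\le5}e^{a\Gamma(h)}\,d\mathrm{vol}(h)\le\exp\big(N^{O(1)}\big).$$

*Proof.–* By (2) and (4), Lemma 11 applies to
$$v_1=\frac{U-\frac M2\log2}{M(d+1)},\qquad v_2=\frac{\log|J|-n\log d}{nd}.$$
For $v_1$ use the point $(h^*,0)$. For $v_2$ use $z=0$ and $u_i=X_0^{d_i-1}X_i$, where $J=1$ and $\|u\|^2\le n$. Writing $\varphi_i=v_i-\log\langle\xi\rangle$, we obtain $\int e^{-\varphi_i}d\nu\le N^{O(1)}$ in both cases.

Put $E=ndM(d+1)$. Then $\Phi\le C_0-E(\varphi_1+\varphi_2)$ and $C_0=O(E)$. The Cauchy–Schwarz and Markov inequalities give, for $A\ge0$,
$$\nu\{\Phi>A\}\le N^{O(1)}e^{-A/(2E)}.\tag{6}$$

Let $T\ge5$. If $\|h\|\le5$ and $\Gamma(h)>A$, there are two possibilities. Either $h$ has a zero with $\|z\|>T$, or $h$ is the image of a point $\xi$ with $\langle\xi\rangle^2\le3T^2$ and $\Phi(\xi)>A$.

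The region $\|z\|>T$ has Fubini–Study probability at most $n/T^2$ in $\mathbb P_n(\mathbb C)$. By unitary invariance, a random system has on average at most $n\mathcal D/T^2$ zeros there. For the second possibility we use the area formula together with (2) and (6). Altogether,
$$\mathrm{vol}\{\|h\|\le5,\ \Gamma>A\}\le\frac{5^{2N+2}n\mathcal D}{T^2}+d^{2n}(3T^2)^{nd+N+2}N^{O(1)}e^{-A/(2E)}.$$

Take $a=1/\big(8E(nd+N+2)\big)$ and $T=5e^{aA}$. The right side is then at most $\exp(N^{O(1)}-2aA)$. Integrating this tail proves the claim. ∎

### 4.3 From Systems to Pencils

For $f,g\in\mathbb B$, define
$$Z(f,g)=\int_{|s|\le2}|s(1-s)|^{2N+2}\,e^{a\Gamma(h_s)}\,d^2s,$$
where $d^2s$ is the area element of the plane.

**Proposition 13.** *(a) If either of $f,g$ is fixed in $\mathbb B$ and the other is uniform in $\mathbb B$, then $\mathbb E\,Z(f,g)\le\exp(N^{O(1)})$.*

*(b) Suppose that $\log Z(f,g)\le B$. On every disc of radius $r\le1$ contained in $\{|s|\le2\}$, the mean of $\Gamma(h_s)$ is at most*
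$$\Lambda(r):=a^{-1}\big(B+(4N+6)\log(e/r)\big).$$

*Proof.–* (a) Fix $g$ and $s\ne1$. Then $h_s$ is uniform in a ball of volume $|1-s|^{2N+2}$ contained in $\{\|h\|\le5\}$. Apply Proposition 12 and integrate over $s$. The other case is symmetric.

(b) By Jensen's inequality, the mean of $a\Gamma(h_s)+(2N+2)\log|s(1-s)|$ on the disc is at most $\log(Z/\pi r^2)$. For every $s_0\in\mathbb C$, the mean of $-\log|s-s_0|$ on a disc of radius $r$ is at most $\log(1/r)+1/2$. Use this with $s_0=0$ and $s_0=1$. ∎

### 4.4 From Discs to Detours

**Lemma 14.** *Let $p=(s,Y)\in\Omega$, and write $R=R(p)$. Let $r\le R/2$ and $\ell\ge2R$. Let $p'$ be the point of the branch over $s+\tau$, where $\tau$ is uniform in $|\tau|\le r$. Put $X=\log(\ell/R)$ and $X'=\log(\ell/R(p'))$. Then $X'\ge0$, and every convex nondecreasing $C^2$ function $\chi$ on $[0,\infty)$ satisfies*
$$\mathbb E\,\chi(X')\ge\chi(X)+\frac{r^2}{8R^2}\min_{|y-X|\le\log2}\chi''(y).$$

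*Proof.–* By the maximality of $R$, there is a point $s+b$ with $|b|=R$ across which the branch does not extend as a section of $\Omega$. The branches through $p$ and $p'$ agree on the intersection of their discs, which is connected. Hence $R(p')\le|b-\tau|$, that is,
$$X'\ge X+\Delta,\qquad\Delta=-\log|1-\tau/b|=\operatorname{Re}\sum_{k\ge1}\frac{(\tau/b)^k}k.$$
We have $|\Delta|\le\log2\le X$ and $\mathbb E\Delta=0$. The terms of the series are orthogonal, and the first one gives $\mathbb E\Delta^2\ge r^2/(4R^2)$. The claim follows from the monotonicity of $\chi$ and Taylor's formula. ∎

## 5 The End of the Argument

**Proposition 15.** *The constants $c_1,c_2,c_3$ can be chosen so that, whenever*
$$B\ge\max\{N,\ \log Z(f,g),\ \log(2+\|Y_0\|)\},$$
*the loop of $\mathrm{Track}(f,g,B)$ is completed with probability at least $1/2$.*

*Proof.–* For $0\le j<m$, the $j$-th detour consists of the random steps made while the counter equals $j$. It may be empty.

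*The start of a detour.* Suppose that a straight step is made from the parameter $s$. Since $2\rho|s|\le R(p)$, the branch is defined on the disc of radius $\rho|s|$ about the new parameter. The function $\log(2+\|Y\|)$ is subharmonic on this disc, and it is at most $\Gamma$ by (5). By (3) and Proposition 13(b), the new point satisfies
$$\log(2+\|Y\|)\le A_0:=\Lambda(\rho e^{-2B}/2).\tag{7}$$
The initial point also satisfies (7), since $A_0\ge B$. So (7) holds at the start of every detour.

By Lemmas 7 and 8, the first step of a nonempty detour has radius at least $e^{-4\kappa A_0}/32$. Put
$$A=\Lambda(e^{-4\kappa A_0}/32).$$
Then
$$A_0\le A\le B^{O(1)}\log(1/\rho),\tag{8}$$
with an exponent that does not depend on $c_1,c_2,c_3$.

*One detour.* Condition on the history up to the start of a nonempty detour with index $j$. Let $p_0,\dots,p_\omega$ be its points. It ends when a straight step becomes possible or the algorithm fails, so $\omega$ is a stopping time with $1\le\omega\le L$.

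Proposition 13(b) gives $\mathbb E\,\Phi(p_1)\le A$. By Corollary 10, $\Phi$ is positive and superharmonic along branches. Thus the values $\Phi(p_i)$, for $i\ge1$, form a positive supermartingale, and
$$\mathbb E\,\Phi(p_\omega)\le A.\tag{9}$$

Put $s_j=(1-\rho)^j$, $\ell=96\rho s_j\le1$ and $X_i=\log(\ell/R(p_i))$. For $i<\omega$, the step from $p_i$ is random, so its radius $r_i$ satisfies
$$R(p_i)\le32r_i<32\rho|s|\le\ell/2.$$
Lemma 14 therefore applies to every step. Lemma 7 and (5) give
$$0\le X_\omega\le4\kappa\min\{\Phi(p_\omega),\ \log(2Q)\}.$$

First take $\chi(y)=y^2$. Each step increases $\chi(X_i)$ by at least $2^{-12}$ in conditional expectation. Hence
$$\mathbb E\,\omega\le2^{12}\big(4\kappa\log(2Q)\big)^2.\tag{10}$$

Next take $\chi(y)=y+\frac12e^{-2y}$. The expected increase is now at least $r_i^2/(16\ell^2)$. Using (9), we obtain
$$\mathbb E\sum_{i<\omega}r_i^2\le16\ell^2\big(4\kappa A+\tfrac12\big)\le80\,\kappa A\ell^2.\tag{11}$$
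This bound does not involve $Q$, which allows us to choose $\rho$ before $Q$.

*Failure by deviation.* A random step in the $j$-th detour adds $\tau/s_j$ to $\theta$, and straight steps leave $\theta$ unchanged. Thus $\theta$ is a complex martingale. Summing (11) over the detours, its final value satisfies
$$\mathbb E|\theta-1|^2\le40\cdot96^2\,\kappa A\rho^2m.$$
The probability of failing because $|\theta-1|>1/(2B)$ is therefore $O(\kappa AB^3\rho)$. By (8), a sufficiently large absolute $c_1$ makes it at most $1/8$.

*Failure by size.* Choose $c_2$ so that $\log(Q/8)\ge8mA$. At a point where $\|\widetilde Y\|>Q/8$ we have $\log(2+\|Y\|)\ge8mA$. By (7), this can only happen at the end of a nonempty detour. By (5),(9) and Markov's inequality, the probability is at most $1/(8m)$ for each detour, and so at most $1/8$ in all.

*Failure by time.* By (10), the expected total number of steps is at most $m+2^{12}m(4\kappa\log(2Q))^2=B^{O(1)}$. Choose $c_3$ so that $L$ is at least eight times this bound. This failure also has probability at most $1/8$.

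The three probabilities sum to less than $1/2$. ∎

### 5.1 Proof of Theorems 2 and 1

Let $\mathcal E_\varepsilon$ be the set of $f\in\mathbb B$ for which at least one of the following holds:

- $Z(f,g)>3\exp(N^{O(1)})/\varepsilon$, where the exponential is the bound of Proposition 13(a);
- some zero of $f$ has condition number above $K=\big(3n^3(n+1)N^2\mathcal D/\varepsilon\big)^{1/4}$;
- $\|f\|<\varepsilon/3$.

Each event has probability at most $\varepsilon/3$. For the first this is Markov's inequality, and for the second it is Proposition 5(c).

Let $f\notin\mathcal E_\varepsilon$. The definition of $\mu$ gives $|J(g,0)|\ge\mu^{-n}$, so $\log(2+\|Y_0\|)\le n\log(3\mu)$. For a sufficiently large absolute $c$, the hypothesis $B\ge N^c\log(\mu/\varepsilon)$ therefore implies that of Proposition 15. With probability at least $1/2$, the loop ends at a simple zero of a system $h_s$ with $\|h_s-f\|\le4e^{-B}$.

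Since $\log K\le N^{O(1)}\log(1/\varepsilon)$, Proposition 5(b) applies to all $\mathcal D$ zeros of $f$. They continue to $\mathcal D$ distinct simple zeros of $h_s$, and by Bézout's theorem $h_s$ has no others. So the output lies within
$$O(Ke^{-B}/\varepsilon)+Q^{-5\kappa}$$
of a zero of $f$. Its condition number is at most $2K$, and its residual is at most $d\|f\|$ times this distance. For $c$ large it passes the final test. This proves Theorem 2. ∎

For Theorem 1, run $\mathrm{Track}(f,g,jB_0)$ for $j=1,2,\dots$ until it succeeds, where
$$B_0=\lceil N^c\sigma^{-1}\log(2\mu)\rceil.$$
Every output is certified. If $f\notin\mathcal E_{2^{-i}}$, then every run with $j\ge i$ succeeds with probability at least $1/2$. So the probability, over both the input and the random draws, that more than $2i$ runs are needed is at most $2\cdot2^{-i}$. The $j$-th run costs $(jB_0)^{O(1)}$, and hence the expected total cost is $B_0^{O(1)}$. ∎

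### 5.2 Proof of Theorem 3

Let $Y_0=(0,1/J(g,0))$ and put
$$\eta=\tfrac12\min\{2^{-k},\ (2+\|Y_0\|)^{-4\kappa}\}.$$
Draw $u$ uniformly from $\mathbb B$, and set $g'=(1-\eta)g+\eta u$. Then $g'\in\mathbb B$ and $\|g'-g\|\le2^{-k}$.

Apply Lemma 6 to the pencil of $u$ and $g$, as in the proof of Lemma 7. It continues $Y_0$ to a solution $Y_0'$ for $g'$ with $\|Y_0'\|\le\|Y_0\|+1$, and Newton's iteration represents this solution.

The law of $g'$ has density at most $\eta^{-(2N+2)}$ on $\mathbb B$. By Proposition 13(a), with probability at least $3/4$,
$$\log Z(f,g')\le N^{O(1)}+(2N+2)\log(1/\eta)\le N^{O(1)}\big(k+\log(2\mu)\big).$$
Take $B$ polynomial in $N$, $k$, $1/\sigma$ and $\log(2\mu)$. Choose it large enough to satisfy the hypothesis of Proposition 15 on this event, and so that $1/B\le\sigma$ and $2e^{-B}\le2^{-k}$. The loop of $\mathrm{Track}(f,g',B)$, started at $Y_0'$, is then completed with probability at least $\frac34\cdot\frac12>\frac13$. ∎

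## 6 From Complex Detours Back to the Real Segment

We prove Proposition 4. Multiplying an endpoint by a positive constant only reparametrizes the segment, so we may take $g_i=X_0X_i$.

Let $b=-1+\mathrm i/4$ and $q(t)=t^2/(1-t+bt)$. The denominator does not vanish on $[0,1]$. Since $q(0)=0$, $|q(1/2)|=2$ and $|q(1)|<1$, the maximum of $|q|$ on $[0,1]$ is attained at an interior point $t_0$. Put $\lambda=1/|q(t_0)|$ and
$$f_1=bX_0X_1-\lambda X_0^2,\qquad f_{j+1}=X_0X_{j+1}-X_j^2\quad(1\le j<n).$$
The arc of zeros of $(1-t)g+tf$ that starts at $e_0$ is given by
$$z_1=\frac{\lambda t}{1-t+bt},\qquad z_{j+1}=tz_j^2,\qquad\text{so that}\qquad tz_j=(\lambda q(t))^{2^{j-1}}.$$
All coordinates satisfy $|z_j|\le|z_1|=O(1)$. The Jacobian is bidiagonal, with bounded entries and with diagonal entries bounded away from zero. Its inverse therefore has norm $e^{O(n)}$ along the whole arc.

Near $t_0$ we have $\log|\lambda q(t)|\ge-O((t-t_0)^2)$, whereas
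$$\Big|\frac{d}{dt}\arg q(t)\Big|=\frac1{4|1-t+bt|^2}$$
is bounded away from zero. So on the interval $|t-t_0|\le2^{-n/2}$, the modulus of $z_n$ stays above a positive constant while its argument changes by $\Omega(2^{n/2})$.

Now perturb $f$ by at most $e^{-Cn}$, where $C$ is a large constant. By the Newton–Kantorovich theorem the arc persists, and it moves uniformly by less than half of that positive constant. Its last coordinate still winds $\Omega(2^{n/2})$ times around the origin, at a distance bounded below.

Since $\langle z\rangle^2=O(n)$ on the arc, its Fubini–Study length is $\Omega(2^{n/2}/n)$. Finally, $\|f\|=O(\sqrt n)$. After rescaling into $\mathbb B$, the perturbed systems fill a ball of radius $e^{-O(n)}$, whose probability is $e^{-O(nN)}=e^{-O(n^4)}$. ∎
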